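\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}

\title{A Short Proof of the Validity of Confidence Regions\\ for Maximin Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When regression coefficients differ between groups of data, the maximin effect
describes what the groups share. Rothenh\"ausler, Meinshausen and B\"uhlmann
showed that its plug-in estimator is asymptotically normal and obtained
confidence regions of asymptotically exact level. We give a short,
self-contained proof of both results. It rests on an exact identity for the
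estimation error, which takes three lines to verify. One application of the
central limit theorem then gives the limit law. The noise need not be Gaussian.
\end{abstract}

\section{Introduction}

Data pooled from several sources seldom follow a single regression model.
\citet{maximin} proposed to summarize such data by the maximin effect, the
coefficient vector that explains the most variance in the least favourable
group. It can be estimated by a convex combination of groupwise fits, a method
called magging \citep{magging}. \citet{rmb}, henceforth RMB, found the limit law
of this estimator and used it to construct confidence regions. Later,
\citet{shi} proved asymptotic normality for the related maximin projection, and
\citet{guo} developed a sampling method for situations in which the normal
approximation fails. The purpose of this note is to simplify the proofs of the
two theorems of RMB.

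\subsection{Model and notation}

We observe $G$ known groups of $n$ samples each,
\[
 Y_g=\X_g b_g^0+\varepsilon_g,\qquad g=1,\ldots,G,
\]
with unknown coefficients $B^0=(b_1^0,\ldots,b_G^0)\in\R^{p\times G}$. The rows of
$\X_g$, written as column vectors, are $x_{g1},\ldots,x_{gn}$. All $x_{gi}$ are
independent copies of a vector $x$ with finite fourth moments and positive
definite $\Sigma^0=\mathbb{E}\,xx^t$. The errors $\varepsilon_{gi}$ are i.i.d.,
independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.
For Gaussian errors this is the setting of the theorems of RMB, their
Scenario~1. Throughout, $p$ and $G$ are fixed and $n\to\infty$. We write
$\rightharpoonup$ for convergence in distribution, and
$\langle a,b\rangle_\Sigma=a^t\Sigma b$, with norm $\|\cdot\|_\Sigma$, for a
symmetric positive definite $\Sigma$.

\subsection{Maximin effect and magging}

Let $\mathrm{CVX}(B)$ be the convex hull of the columns of $B=(b_1,\ldots,b_G)$,
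and put
\[
 M_\Sigma(B):=\argmin_{b\in\mathrm{CVX}(B)}\|b\|_\Sigma .
\]
The maximin effect is $M_{\Sigma^0}(B^0)$. The magging estimator is
$\hat m:=M_{\hat\Sigma}(\hat B)$, where
\[
 \hat b_g=(\X_g^t\X_g)^{-1}\X_g^tY_g,\qquad
 \hat\Sigma=\frac1{nG}\sum_{g=1}^G\X_g^t\X_g .
\]
Statistics may be given arbitrary values on events of vanishing probability,
such as the event that some $\X_g^t\X_g$ is singular.

Write $m=M_\Sigma(B)$, and let $S$ be the probability simplex in $\R^G$. A
\emph{weight vector} of $(B,\Sigma)$ is a $w\in S$ with $Bw=m$, that is, a
minimizer of $\|Bw\|_\Sigma$ over $S$. The \emph{gap} of group $g$ is
\[
 s_g:=\langle b_g-m,m\rangle_\Sigma .
\]
We call $(B,\Sigma)$ \emph{regular} if its weight vector is unique and
$s_g\neq0$ for every $g$ outside the \emph{active set} $A:=\{g:w_g>0\}$.

The hypothesis of RMB is that $(B^0,\Sigma^0)$ is regular and $|A|>1$. They
phrase the gap condition by asking that every column on the hyperplane
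$\{b:\langle b-m,m\rangle_\Sigma=0\}$ equal an active column. This is the same
condition, because an inactive column cannot equal an active one when $w$ is
unique.

\subsection{Contribution and organization of the paper}

The proof of RMB uses five lemmas. Its longest part differentiates
$M_\Sigma(B)$ in a single column, by expanding projections onto the opposite face
of the active simplex. Separate arguments treat the derivative in $\Sigma$, the
stability of the active set, the Taylor remainder and, by comparing Gaussian
densities, the asymptotic independence of $\hat B$ and $\hat\Sigma$. Another route
to such results is the general sensitivity theory of optimization problems. There
one applies the implicit function theorem to the optimality conditions
\citep{fiacco}, or uses a second-order analysis as \citet{meitz} do for minimax
estimators.

We replace the differentiation by one algebraic identity, equation
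\eqref{identity} below, which handles all columns and $\Sigma$ at once. The limit
law follows from it by Slutsky's lemma, and the derivatives can be read off from
its coefficients. The only other probabilistic tools are the law of large numbers
and the i.i.d.\ central limit theorem. No lemma of RMB and no sensitivity theorem
is used.

Three ideas are borrowed. The optimality condition \eqref{slack} is the classical
one for the nearest point of a polytope \citep{wolfe}. Reducing to a locally
constant active set is also the first step of RMB. Finally, \eqref{identity} is a
barycentric version, with a varying inner product, of the exact perturbation
formulas for least squares residuals; see \citet{wedin} and
\citet[Chapter~20]{higham}. We prove what we need of each.

Section~\ref{theory} states the theorems, Section~\ref{examples} works out two
examples, and Section~\ref{discussion} comments on the scope of the argument.
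Complete proofs are in the appendix.

\section{Confidence regions for maximin effects}\label{theory}

Let $W$ be the covariance matrix in Theorem~\ref{normality} below and $\hat W$ its
plug-in estimator; both are written out in Section~\ref{defs}. For
$\alpha\in(0,1)$, let $\tau$ be the $(1-\alpha)$-quantile of $\chi^2_p$. The region
of RMB is
\[
 \mathbf{C}:=\{M\in\R^p:\ n(\hat m-M)^t\hat W^{-1}(\hat m-M)\le\tau\}.
\]

\begin{theorem}\label{coverage}
Let $(B^0,\Sigma^0)$ be regular with active set $A$. If $W$ is positive definite,
then
\[
 \lim_{n\to\infty}\mathbb{P}\big[M_{\Sigma^0}(B^0)\in\mathbf{C}\big]=1-\alpha .
\]
Moreover, $W$ is positive definite if and only if $M_{\Sigma^0}(B^0)\ne0$ or
$|A|=1$.
\end{theorem}

RMB stipulate a positive definite limiting covariance when they introduce
$\mathbf C$, without repeating it in their Theorem~1. The second example in
Section~\ref{examples} shows that it cannot be dropped. The limit law, their
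Theorem~2, holds without it.

\begin{theorem}\label{normality}
Let $(B^0,\Sigma^0)$ be regular with active set $A$. Then $M_\Sigma(B)$ is
differentiable at $(B^0,\Sigma^0)$ and, with $J_g$ its Jacobian with respect to
$b_g$ at that point,
\begin{equation}\label{limit}
 \sqrt n\big(M_{\hat\Sigma}(\hat B)-M_{\Sigma^0}(B^0)\big)\rightharpoonup
 \mathcal N(0,W),\qquad
 W=\sigma^2\sum_{g\in A}J_g(\Sigma^0)^{-1}J_g^t+V .
\end{equation}
\end{theorem}

The matrix $V$, given in \eqref{JV}, is the cost of estimating $\Sigma^0$ and is
the same as in RMB. The Jacobian $J_g$ is the factor they denote by
$\mathrm D_g^tM_{\Sigma^0}(B^0)$ in their Theorem~2. Section~\ref{geometry}
recovers their explicit expression for it.

\section{Examples}\label{examples}

First take $G=p\ge2$, $b_g^0=e_g$, $x\sim\mathcal N(0,\Id)$ and $\sigma=1$. In the
notation of Section~\ref{defs},
\[
 m=w=\mathbf 1/p,\quad \Pi=\mathbf 1\mathbf 1^t/p,\quad H=\Id-\Pi,\quad
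 u_g=e_g-m,\quad C=\Id/p^2+mm^t/p .
\]
Hence $W=\Id/p+H/p^2$, with largest eigenvalue $1/p+1/p^2$. Table~\ref{eig} sets
these values beside the simulation results that RMB report for this design.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrrr}
\hline
 & $p=3$ & 5 & 10 & 15 & 20 & 40 & 80\\
\hline
$1/p+1/p^2$ & 0.444 & 0.240 & 0.110 & 0.071 & 0.053 & 0.026 & 0.013\\
RMB, $n=4000$ & 0.46 & 0.26 & 0.12 & 0.08 & 0.06 & 0.03 & 0.02\\
\hline
\end{tabular}
\caption{The largest eigenvalue of $W$, and the average largest eigenvalue of its
estimate, taken from Table~5 of RMB.}\label{eig}
\end{table}

Next take $p=1$, $G=2$, $b_1^0=-1$ and $b_2^0=1$. This configuration is regular,
both groups are active, and the maximin effect is $0$. With probability tending to
one, $\hat b_1<0<\hat b_2$, and then $\hat m=0$ and $\hat W=0$. So $\mathbf C$ is
undefined, and any region containing $\hat m$ has coverage tending to one rather
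than to $1-\alpha$.

\section{Discussion}\label{discussion}

The identity \eqref{identity} is deterministic. The model enters the proof of
Theorem~\ref{normality} only through the joint limit of $\hat B$ and $\hat\Sigma$,
so the variants mentioned by RMB need no new argument. If $\Sigma^0$ is known and
used in place of $\hat\Sigma$, the last term of \eqref{identity} vanishes, and $V$
drops out. If each group has its own design distribution, with positive definite
second moment matrix $\Sigma_g$, put $\Sigma^0=G^{-1}\sum_g\Sigma_g$. The same
proof then gives \eqref{limit} with $\Sigma_g^{-1}$ in the $g$th summand and
$C=G^{-2}\sum_g\Cov(x_{g1}x_{g1}^tm)$.

Like those of RMB, these results are pointwise in the parameter. They do not give
uniform coverage near configurations that are not regular; for inference there,
see \citet{guo}.

\section{Appendix}

After fixing the formulas we prove Theorem~\ref{normality}, with the one lemma it
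needs, and then Theorem~\ref{coverage}. The last part only compares our formulas
with those of RMB. We drop the superscript $0$ from the true parameters.

\subsection{Definitions and formulas}\label{defs}

Let $w$ be a weight vector of an arbitrary pair $(B,\Sigma)$, and $m=Bw$. On
$[0,1]$ the function $t\mapsto\|m+t(b_g-m)\|_\Sigma^2$ is smallest at $0$, so
$s_g\ge0$. Since $\sum_gw_gs_g=0$, it follows that
\begin{equation}\label{slack}
 w_gs_g=0\qquad\text{for all }g .
\end{equation}

Now let $(B,\Sigma)$ be regular. Number the groups so that $A=\{1,\ldots,k\}$, and
put $D:=(b_2-b_1,\ldots,b_k-b_1)$. The columns of $D$ are linearly independent.
Otherwise some $v\ne0$ supported on $A$ would satisfy $Bv=0$ and $\sum_gv_g=0$,
and $w+tv$ would be a second weight vector for small $t\neq0$.

\begin{definition}\label{uH}
Put
\[
 (u_2,\ldots,u_k):=D(D^t\Sigma D)^{-1},\quad u_1:=-\sum_{g=2}^ku_g,\quad
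 H:=D(D^t\Sigma D)^{-1}D^t,\quad \Pi:=\Id-H\Sigma .
\]
For $k=1$ this means $u_1=0$, $H=0$ and $\Pi=\Id$.
\end{definition}

Thus $\Pi$ is the $\Sigma$-orthogonal projection whose kernel is the range of $D$.
We have
\begin{equation}\label{three}
 \sum_{g\in A}u_g=0,\qquad \sum_{g\in A}u_gb_g^t=H,\qquad
 \Pi b_g=m\quad(g\in A).
\end{equation}
The first two relations restate the definition. For the third, \eqref{slack} gives
$s_g=0$ on $A$, so $D^t\Sigma m=0$ and $\Pi m=m$, while $b_g-m$ lies in the range
of $D$.

\begin{definition}\label{defW}
For $g\in A$ put
\begin{equation}\label{JV}
 J_g:=w_g\Pi-u_gm^t\Sigma,\qquad C:=G^{-1}\Cov(xx^tm),\qquad V:=HCH,
\end{equation}
and define $W$ by \eqref{limit}. The estimator $\hat W$ is given by the same
formulas at $(\hat B,\hat\Sigma)$, with $C$ replaced by the empirical covariance
$\hat C$ of the $nG$ vectors $G^{-1/2}x_{gi}x_{gi}^t\hat m$.
\end{definition}

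Lemma~\ref{exact} shows that $J_g$ is the Jacobian at every regular pair, and that
$(\hat B,\hat\Sigma)$ is regular once it is close to $(B,\Sigma)$. So $W$ and
$\hat W$ are the matrices used by RMB.

\subsection{Proof of Theorem~\ref{normality}}

\begin{proof}
The vectors
\[
 \Big(x_{1i}\varepsilon_{1i},\ \ldots,\ x_{Gi}\varepsilon_{Gi},\
 \frac1G\sum_{g=1}^Gx_{gi}x_{gi}^t-\Sigma\Big),\qquad i=1,\ldots,n,
\]
are i.i.d., centred and square integrable. Their $G+1$ blocks are uncorrelated,
because a product of entries from two different blocks contains some
$\varepsilon_{gi}$ exactly once. Each of the first $G$ blocks has covariance
$\sigma^2\Sigma$. Moreover,
$\hat b_g-b_g=(\X_g^t\X_g)^{-1}\sum_ix_{gi}\varepsilon_{gi}$ and
$\X_g^t\X_g/n\to\Sigma$ in probability. The central limit theorem and Slutsky's
lemma therefore give
\begin{equation}\label{clt}
 \sqrt n\,\big(\hat b_1-b_1,\ldots,\hat b_G-b_G,\ \hat\Sigma-\Sigma\big)
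 \rightharpoonup(Z_1,\ldots,Z_G,\Delta).
\end{equation}
The blocks of the limit are centred, jointly Gaussian and uncorrelated, hence
independent, with $\Cov(Z_g)=\sigma^2\Sigma^{-1}$ and $\Cov(\Delta m)=C$.

In particular $(\hat B,\hat\Sigma)\to(B,\Sigma)$ in probability. By
Lemma~\ref{exact} below, the identity \eqref{identity} holds for
$(\tilde B,\tilde\Sigma)=(\hat B,\hat\Sigma)$ with probability tending to one, and
$\hat w\to w$ and $\hat m\to m$ in probability. Multiply the identity by $\sqrt n$.
By \eqref{clt} and Slutsky's lemma,
\[
 \sqrt n(\hat m-m)\rightharpoonup\sum_{g\in A}J_gZ_g-H\Delta m\ \sim\
 \mathcal N(0,W).
\]
The assertion about differentiability is part of the lemma.
\end{proof}

In the lemma, a tilde marks quantities that belong to a second pair
$(\tilde B,\tilde\Sigma)$. The objects $A$, $u_g$, $H$ and $\Pi$ remain those of
$(B,\Sigma)$.

\begin{lemma}\label{exact}
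Let $(B,\Sigma)$ be regular. Every pair $(\tilde B,\tilde\Sigma)$ close enough to
it is regular, has the same active set, and satisfies
\begin{equation}\label{identity}
 \tilde m-m=\sum_{g\in A}\big(\tilde w_g\Pi-u_g\tilde m^t\tilde\Sigma\big)
 (\tilde b_g-b_g)-H(\tilde\Sigma-\Sigma)\tilde m .
\end{equation}
As $(\tilde B,\tilde\Sigma)\to(B,\Sigma)$, we have $\tilde w\to w$ and
$\tilde m\to m$. Consequently $M_\Sigma(B)$ is differentiable at $(B,\Sigma)$, and
its Jacobian with respect to $b_g$, $g\in A$, is the matrix $J_g$ of \eqref{JV}.
\end{lemma}

\begin{proof}
Let $(\tilde B,\tilde\Sigma)\to(B,\Sigma)$ along any sequence, with any choice of
weight vectors $\tilde w$. The inequalities
$\|\tilde B\tilde w\|_{\tilde\Sigma}\le\|\tilde Bv\|_{\tilde\Sigma}$, $v\in S$, pass
to the limit, so every limit point of $\tilde w$ is a weight vector of
$(B,\Sigma)$. As $S$ is compact and $w$ is unique, $\tilde w\to w$. Hence
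$\tilde m\to m$ and $\tilde s_g\to s_g$.

Near $(B,\Sigma)$ we thus have $\tilde w_g\ne0$ on $A$ and $\tilde s_g\ne0$ off
$A$, whichever weight vector is chosen. By \eqref{slack},
\[
 \tilde s_g=0\quad(g\in A),\qquad \tilde w_g=0\quad(g\notin A).
\]
The vectors $\tilde b_g$, $g\in A$, remain affinely independent near $B$. So
$\tilde w$ is unique, and the new pair is regular with active set $A$.

Since $\tilde s_g=0$ on $A$, the number $\tilde m^t\tilde\Sigma\tilde b_g$ is the
same for all $g\in A$. Now \eqref{three} and the definition of $\Pi$ give
\begin{align*}
 \sum_{g\in A}\tilde w_g\Pi(\tilde b_g-b_g)&=\Pi\tilde m-m,\\
 -\sum_{g\in A}u_g\tilde m^t\tilde\Sigma(\tilde b_g-b_g)
   &=\sum_{g\in A}u_gb_g^t\tilde\Sigma\tilde m=H\tilde\Sigma\tilde m,\\
 -H(\tilde\Sigma-\Sigma)\tilde m&=-H\tilde\Sigma\tilde m+\tilde m-\Pi\tilde m .
\end{align*}
The sum of these three lines is \eqref{identity}. Replacing the coefficients of
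the increments in \eqref{identity} by their limits changes the right-hand side by
$o(\|\tilde B-B\|+\|\tilde\Sigma-\Sigma\|)$, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{coverage}}

\begin{proof}
By Lemma~\ref{exact}, $(\hat B,\hat\Sigma)$ is regular with active set $A$ with
probability tending to one, and $(\hat w,\hat m)\to(w,m)$ in probability. For fixed
$A$ the formulas of Definition~\ref{uH} are continuous at $(B,\Sigma)$, so
$\hat J_g\to J_g$ and $\hat H\to H$ in probability. Each entry of $G\hat C$ is a
quadratic form in $\hat m$ whose coefficients are empirical covariances of entries
of $xx^t$. These converge because $x$ has finite fourth moments, so $\hat C\to C$.
Thus $\hat W\to W$ in probability. If $W$ is positive definite,
Theorem~\ref{normality} and Slutsky's lemma yield
\[
 n(\hat m-m)^t\hat W^{-1}(\hat m-m)\rightharpoonup\chi^2_p ,
\]
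and the coverage tends to $1-\alpha$.

It remains to decide when $W$ is positive definite. Suppose $m\ne0$ and
$a^tWa=0$. Then $a^tJ_g=0$ for all $g\in A$. Summing over $g$ gives $a^t\Pi=0$.
Hence $(a^tu_g)\,m^t\Sigma=0$, so $a^tu_g=0$ for all $g\in A$, and $a^tH=0$ by
\eqref{three}. Therefore $a^t=a^t(\Pi+H\Sigma)=0$. If instead $m=0$, then
$W=\sigma^2\|w\|_2^2\,\Pi\Sigma^{-1}\Pi^t$ has rank $p-k+1$, which equals $p$
exactly when $k=1$.
\end{proof}

\subsection{Geometric form of the derivative}\label{geometry}

Let $k\ge2$ and $g\in A$. Let $P_g$ be the $\Sigma$-orthogonal projection onto the
affine hull of the other active columns, and put $r_g:=b_g-P_gb_g$. After
cancelling a factor $\|m\|_\Sigma$, the expression for the Jacobian in Lemma~1 of
RMB reads
\[
 \frac{\|m-P_gm\|_\Sigma}{\|r_g\|_\Sigma}\,\Pi
 -\frac{r_g}{\|r_g\|_\Sigma^2}\,m^t\Sigma .
\]
This agrees term by term with $J_g=w_g\Pi-u_gm^t\Sigma$. Indeed, the map
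$b\mapsto b-P_gb$ is affine and vanishes at the other active columns, so
$m-P_gm=w_gr_g$. Furthermore, $u_g$ and $r_g/\|r_g\|_\Sigma^2$ both lie in the
range of $D$, and both have $\Sigma$-inner product $1$ with every $b_g-b_h$,
$h\in A\setminus\{g\}$. For $u_g$ this follows from
$(u_2,\ldots,u_k)^t\Sigma D=\Id$, and for $r_g$ from its orthogonality to
$P_gb_g-b_h$. These differences span the range of $D$, so
$u_g=r_g/\|r_g\|_\Sigma^2$.

\end{document}
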